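\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cS}{\mathcal S}

\title{A Short Proof that a Convolution Bound Survives\\
Small Time-variations and Small Unmodelled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discrete-time plant which is linear in its parameters and whose
regressor map has a bounded gain. Shahab and Miller proved that a closed-loop
convolution bound which holds uniformly over the parameter set persists under
parameter variations of small average rate and under small unmodelled
dynamics. We give a short, self-contained proof. Both of their theorems on
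time-variation come from one weighted Gronwall argument, which also gives
more: any decay rate strictly between the nominal one and $1$ may be
prescribed, and the admissible average rate of variation is explicit and
independent of the allowance for jumps. Their theorem on unmodelled dynamics
comes from one further scalar inequality.
\end{abstract}

\section{Introduction}

A controller is designed for an idealized model, but it must work on a plant
whose parameters drift and whose dynamics are only partly known. For linear
systems there is a classical theory of such robustness, e.g.\ see
\cite{desoer}. Adaptive controllers are nonlinear and may be discontinuous,
so they call for other tools.

One such tool is the convolution bound, which was established for certain
adaptive controllers in \cite{scl17}, \cite{pole18} and \cite{cdc18}. Shahab
and Miller \cite{SM} showed that, for a linearly parametrized plant with a
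regressor map of bounded gain, this bound alone guarantees tolerance to small
time-variations (their Theorems 1 and 2) and to small unmodelled dynamics
(their Theorem 3); see also \cite{ccta20}, and \cite{mrac} for a later use.
Most of the work in \cite{SM} concerns time-variation. Time is cut into
blocks, the parameter is frozen at the start of each block, and the blocks
are sorted into two cases. The bad blocks in a group of blocks are then
counted, and the resulting estimate is extended to the intermediate times.
The construction is carried out twice: once to obtain a prescribed decay
rate, and once to make the admissible rate of variation independent of the
allowance for jumps.

Our purpose is to show that no blocks are needed. To bound the state at time
$t$, we freeze the parameter at time $t$ and apply the hypothesis once, on the
whole interval. We then bound the parameter mismatch between times $j$ and $t$
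by a small multiple of an \emph{exponential} of the variation accumulated
between them. This exponential is a ratio $W(t)/W(j)$, so the two time
variables separate and a first-order scalar inequality remains. Solving it
gives both conclusions simultaneously, with explicit constants.

The ingredients have a history. Treating the mismatch as a disturbance and
passing to a scalar comparison sequence are taken from \cite{pole18} and
\cite{SM}. Freezing at the time of evaluation is the idea of the classical
freezing method; see \cite{medina} for difference equations and \cite{ZW} for
linear input-output maps. Sung, Patil and Safonov \cite{SPS} use it to obtain
$\ell_\infty$ gain bounds for nonlinear feedback loops; the average rate of
variation allowed by their Corollary 3 shrinks geometrically with the length
of the averaging window. Exponentials of the total variation appear in the
Lyapunov analysis of linear systems \cite{gao}, \cite{liu}. What we add is
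the observation that such a weight can be inserted directly into the frozen
convolution bound, with no Lyapunov function available, and that this proves
the theorems on time-variation of \cite{SM} in full.

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm that it
induces. A map $\Gamma$ between Euclidean spaces has a \emph{bounded gain} if
$\|\Gamma(\zeta)\|\le\nu\|\zeta\|$ for some $\nu\ge0$ and all $\zeta$; the
least such $\nu$ is written $\|\Gamma\|$. Empty sums are zero.

\section{The Setup}

We work in the setting of \cite{SM}. The output $y(t)\in\R^{k_y}$ and the
input $u(t)\in\R^{k_u}$ are collected in
\[
\phi(t)=\begin{bmatrix}
y(t)^\top&\cdots&y(t-n_y+1)^\top&u(t)^\top&\cdots&u(t-n_u+1)^\top
\end{bmatrix}^\top\in\R^n,
\]
and the nominal plant is
\begin{equation}\label{plant}
y(t+1)={\theta^*}^\top f(\phi(t))+w(t),\qquad t\ge t_0.
\end{equation}
Here $w$ is a disturbance, $f:\R^n\to\R^p$ has a bounded gain, and $\theta^*$
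lies in a set $\cS\subset\R^{p\times k_y}$. In \cite{SM} the set $\cS$ is
bounded, but we will not use this. The controller is driven by an exogenous
signal $r$, has states $z_1(t)\in\R^{l_1}$ and
$z_2(t)\in\mathcal X\subset\R^{l_2}$, and is given by
\begin{equation}\label{control}
\begin{aligned}
z_i(t+1)&=g_i\bigl(z_1(t),z_2(t),\phi(t),y(t+1),r(t),t,t_0\bigr),
\qquad i=1,2,\\
u(t)&=h\bigl(z_1(t),z_2(t),\phi(t),r(t)\bigr),
\end{aligned}
\end{equation}
where $g_2$ takes its values in $\mathcal X$.

By a \emph{solution} we mean any trajectory which satisfies the plant and
controller equations for $t\ge t_0$. The starting time $t_0\in\Z$, the initial
conditions (with $z_2(t_0)\in\mathcal X$) and the sequences $w$ and $r$ are
arbitrary; in particular, $w$ need not be bounded. Along a solution we write
\[
x(t):=\left\|\begin{bmatrix}\phi(t)\\ z_1(t)\end{bmatrix}\right\|,
\qquad
v(t):=\|r(t)\|+\|w(t)\|.
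\]

\begin{definition}[\cite{SM}]\label{def1}
The controller \eqref{control} \textbf{provides a convolution bound for}
$(f,\cS)$ with gain $c\ge1$ and decay rate $\lambda\in(0,1)$ if, for each
$\theta^*\in\cS$, every solution of \eqref{plant} and \eqref{control} obeys
\begin{equation}\label{conv}
x(t)\le c\lambda^{t-\tau}x(\tau)
+\sum_{j=\tau}^{t-1}c\lambda^{t-j-1}v(j)+c\|r(t)\|,
\qquad t\ge\tau\ge t_0.
\end{equation}
\end{definition}

\begin{remark}\label{rem:same}
Neither $\theta^*$ nor $w$ appears in \eqref{control}. So if we take a
solution for a perturbed plant and absorb the perturbation into the
disturbance, then the same trajectory is a solution for the unperturbed plant.
It does not matter that the new disturbance was computed from the trajectory,
because \eqref{conv} holds for every disturbance sequence.
\end{remark}

\section{Tolerance to Time-Variation}

Now let the parameter depend on time:
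\begin{equation}\label{plantTV}
y(t+1)=\theta^*(t)^\top f(\phi(t))+w(t),\qquad t\ge t_0.
\end{equation}
As in \cite{kreiss} and \cite{SM}, for $c_0\ge0$ and $\epsilon>0$ we let
$s(\cS,c_0,\epsilon)$ be the set of bounded sequences $\theta^*:\Z\to\cS$ for
which
\begin{equation}\label{var}
\sum_{k=t_1}^{t_2-1}\|\theta^*(k+1)-\theta^*(k)\|\le c_0+\epsilon(t_2-t_1),
\qquad t_2>t_1.
\end{equation}
Thus $\epsilon$ limits the average rate of variation, while $c_0$ is an
allowance for jumps.

\begin{definition}[\cite{SM}]\label{def2}
The controller \eqref{control} \textbf{provides a convolution bound for}
$(f,s(\cS,c_0,\epsilon))$ with gain $c\ge1$ and decay rate $\lambda\in(0,1)$
if, for each $\theta^*\in s(\cS,c_0,\epsilon)$, every solution of
\eqref{plantTV} and \eqref{control} obeys \eqref{conv}.
\end{definition}

The main result is as follows.

\begin{theorem}\label{thm:tv}
Assume that \eqref{control} provides a convolution bound for $(f,\cS)$ with
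gain $c$ and decay rate $\lambda$. Let $\lambda_1\in(\lambda,1)$, and let
$\epsilon>0$ satisfy
\begin{equation}\label{eps}
4c\|f\|\,\epsilon\le(\lambda_1-\lambda)^2.
\end{equation}
Then, for every $c_0\ge0$, it provides a convolution bound for
$(f,s(\cS,c_0,\epsilon))$ with decay rate $\lambda_1$ and gain
\[
c_1=4c\exp\left(\frac{2c\|f\|c_0}{\lambda_1-\lambda}\right).
\]
\end{theorem}

\begin{remark}
Under the same hypothesis on the controller, Theorem 1 of \cite{SM} asserts
that for each $\lambda_1\in(\lambda,1)$ and $c_0>0$ some $\epsilon>0$ and
$c_1\ge c$ will do; this is immediate from the above. Theorem 2 of \cite{SM}
asserts that one $\epsilon>0$ serves for all $c_0\ge0$, with a gain and a
decay rate which may depend on $c_0$; to obtain it, take
$\lambda_1=(1+\lambda)/2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Put $\eta:=(\lambda_1-\lambda)/2\in(0,\frac12)$ and $K:=c\|f\|/\eta$, so that
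\eqref{eps} reads $K\epsilon\le\eta$. Fix $\theta^*\in s(\cS,c_0,\epsilon)$, a
solution of \eqref{plantTV} and \eqref{control}, and $\tau\ge t_0$. Define
\[
W(t):=\exp\Bigl(K\sum_{k=\tau}^{t-1}\|\theta^*(k+1)-\theta^*(k)\|\Bigr),
\qquad t\ge\tau.
\]
This weight is nondecreasing and $W(\tau)=1$. By the triangle inequality,
\begin{equation}\label{key}
c\|f\|\,\|\theta^*(j)-\theta^*(t)\|
\le\eta\ln\frac{W(t)}{W(j)}
\le\eta\,\frac{W(t)}{W(j)},
\qquad t\ge j\ge\tau.
\end{equation}

For any fixed $t\ge\tau$ we can write the plant as
\[
y(j+1)=\theta^*(t)^\top f(\phi(j))
+\Bigl(w(j)+[\theta^*(j)-\theta^*(t)]^\top f(\phi(j))\Bigr),
\qquad j\ge t_0,
\]
which is \eqref{plant} with the constant parameter $\theta^*(t)\in\cS$ and a
new disturbance. So \eqref{conv} applies, by Remark \ref{rem:same}. Using
\eqref{key}, and then $W(t)\ge W(j)\ge1$, we get
\begin{align}
x(t)&\le c\lambda^{t-\tau}x(\tau)
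+\sum_{j=\tau}^{t-1}\lambda^{t-j-1}
\Bigl(cv(j)+\eta\frac{W(t)}{W(j)}x(j)\Bigr)+c\|r(t)\|\nonumber\\
&\le W(t)\underbrace{\Bigl[c\lambda^{t-\tau}x(\tau)
+\sum_{j=\tau}^{t-1}\lambda^{t-j-1}\,\frac{cv(j)+\eta x(j)}{W(j)}\Bigr]}_{=:\psi(t)}
+\,c\|r(t)\|.\label{xpsi}
\end{align}
Since \eqref{xpsi} holds for every $t\ge\tau$, and $\eta\|r(t)\|\le v(t)$,
\begin{equation}\label{rec}
\psi(t+1)=\lambda\psi(t)+\frac{cv(t)+\eta x(t)}{W(t)}
\le(\lambda+\eta)\psi(t)+\frac{2cv(t)}{W(t)}.
\end{equation}
Iterating \eqref{rec} from $\psi(\tau)=cx(\tau)$ and substituting into
\eqref{xpsi} gives
\[
x(t)\le c(\lambda+\eta)^{t-\tau}\frac{W(t)}{W(\tau)}x(\tau)
+2c\sum_{j=\tau}^{t-1}(\lambda+\eta)^{t-j-1}\frac{W(t)}{W(j)}v(j)+c\|r(t)\|.
\]
By \eqref{var} and $K\epsilon\le\eta$ we have
$W(t)/W(j)\le e^{Kc_0+\eta(t-j)}$. Also
$\lambda+\eta=\lambda_1-\eta\le\lambda_1(1-\eta)\le\lambda_1e^{-\eta}$.
Therefore
\[
x(t)\le ce^{Kc_0}\lambda_1^{t-\tau}x(\tau)
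+2ce^{Kc_0+\eta}\sum_{j=\tau}^{t-1}\lambda_1^{t-j-1}v(j)+c\|r(t)\|.
\]
As $e^\eta<2$, all three constants are at most $4ce^{Kc_0}=c_1$.
\end{proof}

The last step of \eqref{key} may look wasteful, but the following example
shows that the exponent $2$ in \eqref{eps} cannot be lowered in general. It
uses the familiar device of switching between two oscillators, e.g.\ see
\cite{liberzon}, and it plays no part in the proofs.

\begin{remark}
Take $y(t)\in\R^2$, $n_y=n_u=1$, $f(\phi(t))=y(t)$ and the controller $u=0$.
Let $D=\operatorname{diag}(1,2)$, let $R_N$ be the counterclockwise rotation
through $\pi/(2N)$, and let $\cS$ consist of the transposes of
\[
A_N=\tfrac12DR_ND^{-1},\qquad B_N=\tfrac12R_N,\qquad N\in\N.
\]
The $k$th power of each matrix has norm at most $2\cdot2^{-k}$, so
Definition \ref{def1} holds with $c=2$ and $\lambda=\frac12$. Let
$\theta^*(t)^\top$ alternate between $N$ steps of $A_N$ and $N$ steps of $B_N$.
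Each jump has size $\frac12\sin\frac{\pi}{2N}<\frac1N$, so
$\theta^*\in s(\cS,1,N^{-2})$. With $w=0$, one period multiplies
$y=[1\;\;0]^\top$ by $-2\cdot2^{-2N}$, so any valid decay rate is at least
$\frac12\,2^{1/(2N)}>\frac12+\frac1{6N}$. Hence, for every $N$, the decay rate
$\lambda_1=\frac12+\frac1{6N}$ is unattainable when $c_0=1$ and
$\epsilon=N^{-2}=36(\lambda_1-\lambda)^2$.
\end{remark}

\section{Tolerance to Unmodelled Dynamics}

Next we add an unmodelled term $d_\Delta$ to the plant:
\begin{equation}\label{plantUMD}
y(t+1)=\theta^*(t)^\top f(\phi(t))+w(t)+d_\Delta(t),\qquad t\ge t_0.
\end{equation}
We use the model of \cite{SM}, which goes back to \cite{kreiss86}. Given a map
$g:\R^n\to\R$ of bounded gain, $\beta\in(0,1)$ and $\mu>0$, it requires that
\begin{equation}\label{umd}
m(t+1)=\beta m(t)+\beta|g(\phi(t))|,\qquad
\|d_\Delta(t)\|\le\mu m(t)+\mu|g(\phi(t))|,\qquad t\ge t_0.
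\end{equation}
Let $\xi(t)$ denote the norm of the enlarged state
$[\phi(t)^\top\;\;z_1(t)^\top\;\;m(t)]^\top$.

\begin{theorem}\label{thm:umd}
Assume that \eqref{control} provides a convolution bound for
$(f,s(\cS,c_0,\epsilon))$ with gain $c_1$ and decay rate $\lambda_1$. Let
$\beta\in(0,1)$ and $\lambda_2\in(\max\{\lambda_1,\beta\},1)$, and put
\[
a:=\frac{\lambda_2-\lambda_1}{1+\|g\|},\qquad
\bar\mu:=\frac{a(\lambda_2-\beta)}{c_1},\qquad
c_2:=\frac{2c_1}{a}.
\]
Then, for each $\theta^*\in s(\cS,c_0,\epsilon)$ and $\mu\in(0,\bar\mu]$, every
solution of \eqref{plantUMD}, \eqref{umd} and \eqref{control} obeys
\[
\xi(t)\le c_2\lambda_2^{t-\tau}\xi(\tau)
+\sum_{j=\tau}^{t-1}c_2\lambda_2^{t-j-1}v(j)+c_2\|r(t)\|,
\qquad t\ge\tau\ge t_0.
\]
\end{theorem}

\begin{remark}
The case $\tau=t_0$ gives Theorem 3 of \cite{SM}. We keep the comparison idea
of \cite{pole18} and \cite{SM}, but a weighted sum takes the place of the
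two-dimensional comparison system and the Lyapunov argument used in \cite{SM}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:umd}]
Fix a solution and $\tau\ge t_0$, and define
\[
\psi(\tau):=c_1x(\tau),\qquad
\psi(t+1):=\lambda_1\psi(t)+c_1v(t)+c_1\|d_\Delta(t)\|,\quad t\ge\tau.
\]
The hypothesis, applied with the disturbance $w+d_\Delta$, gives
$x(t)\le\psi(t)+c_1\|r(t)\|$. Our constants satisfy
$c_1\mu+a\beta\le a\lambda_2$ and $a\lambda_2\|g\|\le\lambda_2-\lambda_1$. So
by \eqref{umd}, the sum $V(t):=\psi(t)+a|m(t)|$ obeys
\begin{align*}
V(t+1)
&\le\lambda_1\psi(t)+c_1v(t)+(c_1\mu+a\beta)\bigl(|m(t)|+\|g\|x(t)\bigr)\\
&\le\lambda_1\psi(t)+c_1v(t)+a\lambda_2|m(t)|
+(\lambda_2-\lambda_1)\bigl(\psi(t)+c_1\|r(t)\|\bigr)\\
&\le\lambda_2V(t)+2c_1v(t).
\end{align*}
Since $a<1\le c_1$, we have $V(\tau)\le2c_1\xi(\tau)$ and
$\xi(t)\le x(t)+|m(t)|\le V(t)/a+c_1\|r(t)\|$. Iterating the inequality for
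$V$ from $\tau$ to $t$ now gives the claim.
\end{proof}

\section{Applications}

Section 5 of \cite{SM} treats two multi-estimator switching adaptive
controllers: the first-order one-step-ahead controller of \cite{cdc18} and the
pole-placement controller of \cite{pole18}. Under compactness and
controllability assumptions on the parameter sets, it verifies from those
papers that each controller satisfies Definition \ref{def1}; we do not repeat
that verification. Our theorems ask nothing more of the controller, so they
cover both applications. In each, any decay rate $\lambda_1\in(\lambda,1)$ is
retained for the plant \eqref{plantTV} under condition \eqref{eps}. The
allowance $c_0$ affects only the gains and the margin $\bar\mu$.

\section{Summary and Conclusion}

We have reproved the three theorems of \cite{SM} for linearly parametrized
plants with a regressor map of bounded gain. For time-variation, the decisive
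step is \eqref{key}, which turns the bound obtained by freezing the parameter
at the current time into the scalar inequality \eqref{rec}. It replaces the
blocks, the case distinction and the counting argument, and it shows that one
need not choose between a prescribed decay rate and an $\epsilon$ which is
independent of $c_0$. The quadratic dependence of $\epsilon$ on
$\lambda_1-\lambda$ is of the best possible order in general; we have not
tried to optimize the constants.

\end{document}
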